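# All ε-Best Arms in Gaussian Free–Wilson Libraries: A Square-Root Threshold for the Benefit of Linear Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples a linear model saves when the goal is to identify all ε-best compounds of a Free–Wilson library. We consider full factorial libraries with $N\to\infty$ sites, a fixed number of substituents per site, independent Gaussian effects and Gaussian noise. The tolerance ε is proportional to $N$, with the cutoff above the library average. Such a library has $K$ compounds but only $d=\Theta(\log K)$ parameters. For exact identification, we prove that if $K^{1/2+\Omega(1)}$ compounds are ε-best, then the optimal high-confidence sample complexities with and without the model have a ratio tending to one in probability. If $K^{1/2-\Omega(1)}$ compounds are ε-best, the ratio is exponential in $N$. Above the threshold, the ratio still tends to one under a slack covering a growing number of borderline compounds, provided that number is $o(d)$. This condition is sharp.

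**Key words:** pure exploration; linear bandits; all ε-best arms; Free–Wilson model; lower bounds

## 1. Introduction

Early drug discovery aims to keep every promising compound, since the most potent one may fail later. The Free–Wilson model writes potency as a sum of substituent effects, so that each assay carries information about the whole library. *Pure Exploration Linear Bandit Drug Discovery* (Anonymous; see also Li et al. 2025), which we call the source paper, combines these ideas. It proposes the LinFACTE algorithm for identifying all ε-best arms of a linear bandit and applies it to a Free–Wilson library.

The guarantee for LinFACTE leaves room for improvement. We study the limit of all such improvements on this application by comparing the best algorithm that uses the model with the best algorithm that ignores it. For typical libraries with a large answer set, the two have the same sample complexity, including the leading constant.

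### 1.1. Main Contributions

All three results concern the random libraries of Section 2.1. Let $M$ be the number of ε-best compounds.

1. **A square-root threshold (Theorem 1).** For exact identification, the model saves, to leading order, only an additive screening cost of order $K/N^2$. The remaining cost has order $M^2$ and is the same with or without the model.
2. **A second threshold at the dimension (Theorem 2).** Above the square-root threshold, suppose a slack window holds about $\kappa$ compounds, where $\kappa\to\infty$ subexponentially. The model then saves a factor of order $1+\kappa/d$. This factor tends to one exactly when $\kappa=o(d)$.
3. **A finite-confidence guarantee (Theorem 3).** Above the square-root threshold, an algorithm that never reads the features nearly attains the linear lower bound for exact identification. This holds with probability close to one once $\log(1/\delta)\gg\log\log K$.

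For exact identification, agreement up to a bounded factor is natural, because a few borderline compounds dominate both costs. Our main work is to show that the factor is one, and that it stays one when many compounds are borderline.

### 1.2. Related Literature

**1.2.1. All ε-Best Arms Identification.** Mason et al. (2020) introduced the task. Al Marjani et al. (2022) determined its asymptotic complexity without structure. Mason et al. (2022) and the source paper give design-based bounds for linear models. We are not aware of an earlier comparison of the two optimal complexities on Free–Wilson libraries.

**1.2.2. Pure Exploration for Linear Bandits.** Soare et al. (2014) and Fiez et al. (2019) show that sampling arms outside a comparison can greatly reduce its cost. For finding one near-best arm of a hypercube, the cost is polynomial in the dimension (see Maiti et al. 2026). Our algorithm follows the explore-then-verify scheme of Karnin (2016).

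**1.2.3. Probabilistic Tools.** Our lower bound uses the Gaussian sign identity from proofs of Grothendieck's inequality (Rietz 1974, Alon and Naor 2006). To count borderline compounds we use exponential tilting (Bahadur and Rao 1960) and the moment method developed for local energy statistics (Bovier and Kurkova 2006, Borgs et al. 2009). Concetti and Franchini (2026) use sharp conditional large deviations in a closely related model. We prove the counting estimates that we need and claim no novelty for these techniques.

## 2. Problem Formulation

Limits are taken as $N\to\infty$. We write $X\sim Y$ if $X/Y\to1$ in probability, and $X=\Theta_P(Y)$ if both $X/Y$ and $Y/X$ are bounded in probability. "Whp" means with probability tending to one.

### 2.1. Free–Wilson Linear Bandits

Fix $\ell\ge2$. The arms are the $K=\ell^N$ compounds $z\in\mathcal A=[\ell]^N$. Let $\mathcal L$ be the space of functions $z\mapsto\sum_i\vartheta_{i,z_i}$, which has dimension $d=N(\ell-1)+1$. Pulling $z$ returns $\mu(z)$ plus independent standard normal noise, where

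$$\mu(z)=\sum_{i=1}^N\theta_{i,z_i}$$

and the effects $\theta_{i,j}$ are independent standard normal variables. This distribution only selects the instance on which cost is evaluated. Algorithms must be correct on every instance of their model class.

Let $z^*$ be the best arm, $\Delta_z=\mu(z^*)-\mu(z)$, and $\Delta_{\min}=\min_{z\ne z^*}\Delta_z$. The average gap is about $mN$, where $m=\mathbb E\max_j\theta_{1,j}$. Throughout, $\varepsilon=\alpha N$ for a fixed $\alpha\in(0,m)$.

### 2.2. All ε-Best Arms Identification

For a mean vector $\lambda$, let $G_\varepsilon(\lambda)=\{z:\lambda(z)\ge\max\lambda-\varepsilon\}$, and put $M=|G_\varepsilon(\mu)|$. As in LinFACTE, we allow a slack $\gamma\ge0$. An answer $G$ is *correct* for $\lambda$ if $G_\varepsilon(\lambda)\subseteq G\subseteq G_{\varepsilon+\gamma}(\lambda)$. Exact identification is the case $\gamma=0$.

### 2.3. PAC Algorithms and Characteristic Times

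An algorithm is $\delta$-PAC for a class $\mathcal M$ if it returns an incorrect answer with probability at most $\delta$ on every $\lambda\in\mathcal M$. It must also stop almost surely whenever the best arm is unique and no gap equals $\varepsilon$.

An allocation $n\in[0,\infty)^{\mathcal A}$ is *feasible* for $\mathcal M$ if there is an answer $G$ such that

$$\sum_z n_z(\mu(z)-\lambda(z))^2\ge2\quad\text{for every }\lambda\in\mathcal M\text{ for which }G\text{ is incorrect}.\tag{1}$$

The *characteristic time* $T$ is the infimum of $\sum_zn_z$ over feasible allocations. We call it $T_{\rm lin}$ when $\mathcal M=\mathcal L$ and $T_{\rm free}$ when $\mathcal M=\mathbb R^{\mathcal A}$. Clearly $T_{\rm lin}\le T_{\rm free}$.

Degenne and Koolen (2019) prove that $\delta$-PAC algorithms satisfy $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\log(1/\delta)\ge T$, where $\tau_\delta$ is the stopping time, and that equality is attainable. For $\gamma=0$, the usual change of measure (Garivier and Kaufmann 2016) gives, for every $\delta$,

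$$\mathbb E_\mu[\tau_\delta]\ge T\log\frac1{2.4\delta}.\tag{2}$$

### 2.4. Further Notation

Define

$$\psi(u)=\mathbb E\log\sum_{j=1}^{\ell}\exp\Big(-u\big(\max_{j'}\theta_{1,j'}-\theta_{1,j}\big)\Big).$$

This function is smooth and strictly convex, and $-\psi'$ decreases from $m$ to $0$ on $[0,\infty)$. Let $t>0$ solve $-\psi'(t)=\alpha$, and put $h=\psi(t)+t\alpha$. As $\alpha$ increases from $0$ to $m$, $h$ increases from $0$ to $\log\ell$. Let $\alpha_c$ be the value at which $h=\frac12\log\ell$. The *screening cost* is

$$T_{\rm scr}=\frac{2K}{(m-\alpha)^2N^2}.$$

The *margin* of $z$ is $g_z=\max\{\Delta_z-\varepsilon,\ \varepsilon+\gamma-\Delta_z\}$. It is at least $|\Delta_z-\varepsilon|$ and at least $\gamma/2$. For $\mathcal C\subseteq\mathcal A\setminus\{z^*\}$, set $\Sigma(\mathcal C)=\sum_{z\in\mathcal C}g_z^{-2}$ and

$$H(\mathcal C)=\min_{n>0}\Big\{n_*+\sum_{z\in\mathcal C}n_z:\ \frac1{n_*}+\frac1{n_z}\le\frac{g_z^2}2\ \text{ for all }z\in\mathcal C\Big\},\tag{3}$$

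with $H(\emptyset)=0$. This is the cost of comparing $\mathcal C$ with $z^*$ by direct sampling. We write $\tilde\Sigma$ and $\tilde H$ for the same quantities with $\tilde g_z=\min\{g_z,\Delta_z\}$ in place of $g_z$.

Finally, let $s_i(z)=1$ if $z_i=z_i^*$ and $s_i(z)=-1$ otherwise. Each $s_i$ belongs to $\mathcal L$.

## 3. Algorithm

The following algorithm, for $\gamma=0$, ignores the features. It has a parameter $\eta\in(0,1/10)$.

**Algorithm 1 (Model-Free Screening and Verification).**

1. *Pilot.* Start with $\mathcal A_1=\mathcal A$. In round $r$, sample every arm of $\mathcal A_r$ afresh $q_r=\lceil2\eta^{-2}4^r\log(4r^2|\mathcal A_r|/\eta)\rceil$ times. Let $\hat\Delta_z$ be its empirical gap within $\mathcal A_r$, and let $\hat g_z=\min\{\hat\Delta_z,|\hat\Delta_z-\varepsilon|\}$. Remove the arms with $\hat g_z\ge2^{1-r}$ and freeze their estimates. End when a single arm $\hat z$ remains. Let $r(z)$ be the last round in which $z$ was sampled.
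2. *Verification.* Solve (3) for $\mathcal A\setminus\{\hat z\}$ with margins $\hat g_z$, and put $n_{\hat z}=n_*$. Sample each arm afresh $\lceil(1-2\eta)^{-2}n_z\log(2/\delta)\rceil+q_{r(z)}$ times. Let $Y_z$ be the new sample mean of $\hat z$ minus that of $z$.
3. *Stopping and decision.* If $|Y_z-\hat\Delta_z|\le2\eta\hat g_z$ for all $z\ne\hat z$, return $\{\hat z\}\cup\{z:\hat\Delta_z\le\varepsilon\}$.
4. *Fallback.* After every $\lceil1/\eta\rceil$ samples, give one sample to an independent model-free $(\delta/2)$-PAC algorithm, such as uniform sampling with anytime confidence intervals. If verification fails, continue that algorithm alone. Return the first answer produced.

## 4. Main Theoretical Results

### 4.1. A Lower Bound for Shattered Sets

The model can help even with two comparisons. Suppose two compounds each differ from $z^*$ at a single site, and the two sites are distinct. A $2\times2$ factorial design with $n$ samples estimates both gaps with variance $4/n$. Direct sampling achieves only $(3+2\sqrt2)/n$. The following condition rules out every saving of this kind.

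**Definition 1.** A set $\mathcal C\subseteq\mathcal A\setminus\{z^*\}$ is *shattered* if every nonempty $J\subseteq\mathcal C$ equals $\{z\in\mathcal C:z_i\ne z_i^*\}$ for some site $i$.

**Proposition 1.** *Let $\mu\in\mathcal L$ have a unique best arm. If $\mathcal C$ is shattered and $0<g_z<\Delta_{\min}/4$ on $\mathcal C$, then*

$$T_{\rm lin}\ge H(\mathcal C),\qquad T_{\rm free}\ge H(\mathcal C)+2\Sigma\big(\mathcal A\setminus(\mathcal C\cup\{z^*\})\big).$$

We construct the alternative instances explicitly and do not rely on the lower bound in the source paper.

### 4.2. The Square-Root Threshold

**Theorem 1.** *In the setting of Section 2.1 with $\gamma=0$, we have $N^{-1}\log M\to h$ in probability, and*

$$T_{\rm lin}=\Theta_P(M^2),\qquad T_{\rm free}\sim T_{\rm lin}+T_{\rm scr}.$$

*Consequently,*

$$\frac{T_{\rm free}}{T_{\rm lin}}=\begin{cases}1+o_P(1),&\alpha_c<\alpha<m,\\ \exp\big((\log\ell-2h)N+o_P(N)\big),&0<\alpha<\alpha_c.\end{cases}$$

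The first case applies even though the ε-best compounds form an exponentially small fraction of the library. For $\ell=2$, numerical integration gives $\alpha_c\approx m/8$. This value is not used in the proofs.

### 4.3. Identification with Slack

Near the cutoff there are about $tM$ compounds per unit of potency. A slack of $\kappa/(tM)$ therefore covers about $\kappa$ compounds.

**Theorem 2.** *In the setting of Section 2.1, let $\kappa=\kappa_N\to\infty$ be deterministic with $\log\kappa=o(N)$, and evaluate both times at $\gamma=\kappa/(tM)$. Then $T_{\rm free}\sim8\kappa/\gamma^2+T_{\rm scr}$, and the following hold.*

*(i) If $\kappa=o(d)$, then $T_{\rm lin}\sim8\kappa/\gamma^2$.*

*(ii) If $\kappa\ge c_0d$ for a constant $c_0>0$, then $T_{\rm lin}=\Theta_P(d/\gamma^2)$. Moreover, whp $T_{\rm lin}\le(8-c_1)\kappa/\gamma^2$, where $c_1>0$ depends only on $c_0$.*

*For $\alpha>\alpha_c$, it follows that $T_{\rm free}/T_{\rm lin}=\Theta_P(1+\kappa/d)$, and that this ratio tends to one in probability if and only if $\kappa=o(d)$.*

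### 4.4. Upper Bound of the Model-Free Algorithm

**Theorem 3.** *Let $\gamma=0$. Algorithm 1 is $\delta$-PAC for $\mathbb R^{\mathcal A}$. In the setting of Section 2.1 with $\alpha>\alpha_c$, for every $\beta\in(0,1)$ there are $\eta$, $C$ and $N_0$ such that, for all $N\ge N_0$ and $\delta\in(0,1)$,*

$$\tau_\delta\le T_{\rm lin}\big[(1+\beta)\log(1/\delta)+C\log N\big]$$

*with probability at least $1-\beta$ over the effects and the noise.*

By (2), every $\delta$-PAC algorithm that uses the model needs $T_{\rm lin}\log(1/(2.4\delta))$ samples in expectation. For comparison, Theorem 5 of the source paper multiplies its complexity term by the dimension, the number of rounds and $\log(K/\delta)$. On these libraries, that multiplier has order $N^2(N+\log(1/\delta))$.

### 4.5. Proof Sketch

The compounds closest to the cutoff behave like independent draws from a product distribution. Any bounded number of them is therefore shattered whp, and Proposition 1 shows that direct sampling is optimal for them. They account for almost all of $T_{\rm lin}$. The model helps only with the distant compounds, which cost $T_{\rm scr}$ without it.

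Shattering $\kappa$ compounds requires $2^\kappa-1$ sites, so Theorem 2 needs a different argument. On a suitable set of sites, $o(d)$ borderline compounds are nearly orthogonal on average. Bessel's inequality then limits the information that one assay can give about all of them together.

## 5. Conclusion

On Gaussian Free–Wilson libraries above the square-root threshold, no refinement of LinFACTE can improve the leading constant of optimal model-free exact identification. The model begins to pay off when the slack covers on the order of $d$ compounds. For slack between an inverse polynomial in $N$ and $1$, its benefit is exponential, by Lemmas EC.1 and EC.2 and Proposition EC.1(a). The choice of slack thus determines whether the model is useful. We have not treated non-Gaussian effects or incomplete libraries.

## References

Al Marjani A, Kocák T, Garivier A (2022) On the complexity of all ε-best arms identification. *ECML PKDD*.

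Alon N, Naor A (2006) Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35.

Anonymous. Pure exploration linear bandit drug discovery. Manuscript.

Bahadur RR, Rao RR (1960) On deviations of the sample mean. *Ann. Math. Statist.* 31.

Borgs C, Chayes J, Mertens S, Nair C (2009) Proof of the local REM conjecture for number partitioning, I and II. *Random Structures Algorithms* 34.

Bovier A, Kurkova I (2006) Local energy statistics in disordered systems: A proof of the local REM conjecture. *Comm. Math. Phys.* 263.

Concetti F, Franchini S (2026) REM universality for linear random energy. arXiv:2604.06122.

Degenne R, Koolen WM (2019) Pure exploration with multiple correct answers. *NeurIPS*.

Fiez T, Jain L, Jamieson K, Ratliff L (2019) Sequential experimental design for transductive linear bandits. *NeurIPS*.

Garivier A, Kaufmann E (2016) Optimal best arm identification with fixed confidence. *COLT*.

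Karnin Z (2016) Verification based solution for structured MAB problems. *NeurIPS*.

Li Z, Ma T, Hua C, Zhu R (2025) Identifying all ε-best arms in (misspecified) linear bandits. arXiv:2510.00073.

Maiti A, Xu Y, Jamieson K (2026) On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

Mason B, Camilleri R, Mukherjee S, Jamieson K, Nowak R, Jain L (2022) Nearly optimal algorithms for level set estimation. *AISTATS*.

Mason B, Jain L, Tripathy A, Nowak R (2020) Finding all ε-good arms in stochastic bandits. *NeurIPS*.

Rietz RE (1974) A proof of the Grothendieck inequality. *Israel J. Math.* 19.

Soare M, Lazaric A, Munos R (2014) Best-arm identification in linear bandits. *NeurIPS*.

# E-Companion

## EC.1. Deterministic Bounds and Proof of Proposition 1

The function $H$ is monotone and subadditive. For any $\eta>0$, the choices $n_z=2(1+\eta)g_z^{-2}$ and $n_*=2(1+1/\eta)\max_{\mathcal C}g_z^{-2}$ satisfy the constraints in (3). Hence

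$$2\Sigma(\mathcal C)\le H(\mathcal C)\le2(1+\eta)\Sigma(\mathcal C)+2(1+1/\eta)\max_{z\in\mathcal C}g_z^{-2}.\tag{EC.1}$$

In particular, $H\le8\Sigma$. The same statements hold for $\tilde H$ and $\tilde\Sigma$.

**Lemma EC.1.** *We have $T_{\rm free}\le\tilde H(\mathcal A\setminus\{z^*\})$. For $0<r\le\Delta_{\min}$,*

$$T_{\rm lin}\le H(\{z\ne z^*:g_z<r\})+8d/r^2.$$

*Proof.* Take $G=\{z:\Delta_z\le\varepsilon+\gamma/2\}$ and $\lambda=\mu+f$. Suppose that

$$|f(z)-f(z^*)|<\tilde g_z\quad\text{for all }z\ne z^*.\tag{EC.2}$$

Then $z^*$ remains best under $\lambda$, the arms in $G$ have gaps below $\varepsilon+\gamma$, and the others have gaps above $\varepsilon$. So $G$ is correct for $\lambda$. It suffices to find allocations for which $\sum_zn_zf(z)^2<2$ implies (EC.2).

By Cauchy–Schwarz, that inequality gives $|f(z)-f(z^*)|^2<2(1/n_{z^*}+1/n_z)$. This proves the first claim.

For the second, take an orthonormal basis of $\mathcal L$ under the uniform distribution. By symmetry, the sum of its squares is constant and equal to $d$. Thus $\max f^2\le(d/K)\sum_zf(z)^2$ for $f\in\mathcal L$. Add $8d/(Kr^2)$ to every coordinate of the allocation attaining $H(\{z\neq z^*:g_z<r\})$. The added part forces $\max|f|<r/2$, which supplies all remaining inequalities in (EC.2). □

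**Lemma EC.2.** *Let $n$ be feasible for $\mathcal M\in\{\mathcal L,\mathbb R^{\mathcal A}\}$. Suppose that $0<g_z<\Delta_{\min}/4$, $f\in\mathcal M$, $\max|f|\le1$ and $b=|f(z)-f(z^*)|\ge1/2$. Then*

$$\sum_wn_wf(w)^2\ge2b^2/g_z^2.$$

*If $\mathcal M=\mathbb R^{\mathcal A}$, then also $n_z\ge2/g_z^2$ for every $z\ne z^*$.*

*Proof.* Choose $g_z/b<r<\Delta_{\min}/2$. Under both $\mu+rf$ and $\mu-rf$, the best arm is $z^*$. The gap of $z$ exceeds $\varepsilon+\gamma$ under one and is below $\varepsilon$ under the other. Every answer is thus incorrect for one of them. Apply (1) and let $r\downarrow g_z/b$.

For the last claim, change only $\mu(z)$, by $\pm r$ with $r>g_z$. Its gap becomes $\Delta_z+r>\varepsilon+\gamma$ or $(\Delta_z-r)_+<\varepsilon$, and the same argument applies. □

**Proof of Proposition 1.** The case $\mathcal C=\emptyset$ follows from Lemma EC.2. Otherwise, let $n$ attain (3). All constraints are tight, and differentiation with respect to $1/n_*$ gives $n_*^2=\sum_{\mathcal C}n_z^2$. Thus $c=(n_z/n_*)_{z\in\mathcal C}$ is a unit vector. Since $g_z^2/2=(1+c_z)/n_z$,

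$$\sum_{z\in\mathcal C}\frac{2(1+c_z)^2}{g_z^2}=\sum_{z\in\mathcal C}n_z(1+c_z)=H(\mathcal C).\tag{EC.3}$$

In $\mathbb R^{\mathcal C}$, set $u_{z^*}=c$ and let $u_z$ be minus the $z$th basis vector. Let $\xi$ be a standard Gaussian vector in this space.

There is a $\pm1$-valued $\chi_\xi\in\mathcal L$ with $\chi_\xi(w)=\operatorname{sign}\langle\xi,u_w\rangle$ on $\mathcal C\cup\{z^*\}$. If all these signs agree, take a constant. Otherwise take $\pm s_i$, where site $i$ realizes the set of compounds whose sign differs from that of $z^*$. Define

$$F(w)=\sqrt{\pi/2}\;\mathbb E[\xi\,\chi_\xi(w)],\qquad w\in\mathcal A.$$

Every coordinate $F_z$ belongs to $\mathcal L$. For every unit vector $v$, we have $\langle v,F(w)\rangle\le\sqrt{\pi/2}\,\mathbb E|\langle v,\xi\rangle|=1$. Hence $\|F(w)\|_2\le1$ on the whole library. Rotational invariance gives $F(w)=u_w$ on $\mathcal C\cup\{z^*\}$, so $F_z(z^*)-F_z(z)=1+c_z$.

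For any $n'$ feasible for $\mathcal L$, Lemma EC.2 and (EC.3) now give

$$\sum_wn'_w\ge\sum_{z\in\mathcal C}\sum_wn'_wF_z(w)^2\ge H(\mathcal C).$$

For the class $\mathbb R^{\mathcal A}$, replace $F$ by zero outside $\mathcal C\cup\{z^*\}$. The same argument shows that these arms receive total mass at least $H(\mathcal C)$. Every other arm receives at least $2/g_z^2$. □

**Lemma EC.3.** *Let $0<\eta\le1/16$, let $I$ be a set of sites, and put $e_w=|I|^{-1/2}(s_i(w))_{i\in I}$. Suppose $\mathcal C$ has $k\le|I|$ elements, and that there are vectors $v_z$, $z\in\mathcal C$, with*

$$\|v_z-e_z\|\le\eta,\qquad\sum_{z\ne z'}\langle v_z,v_{z'}\rangle^2\le7\eta^2k.\tag{EC.4}$$

*If $0<g_z<\Delta_{\min}/4$ on $\mathcal C$, then $T_{\rm lin}\ge2(1-2\sqrt\eta)^2\,\Sigma(\mathcal C')$ for some $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C\setminus\mathcal C'|\le25\eta k+1/\eta$.*

*Proof.* Let $V$ have rows $v_z$. Since $|\|v_z\|^2-1|\le3\eta$, we have $\|VV^\top-\mathrm{Id}\|_F\le4\eta\sqrt k$. Replace all $k$ singular values of $V$ by $1$, obtaining a matrix with orthonormal rows $u_z$. Because $|x-1|\le|x^2-1|$ for $x\ge0$, the triangle inequality gives $\sum_z\|u_z-e_z\|^2\le25\eta^2k$.

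Put $F_z(w)=\langle u_z,e_w\rangle$. These functions lie in $\mathcal L$, and Bessel's inequality gives $\sum_zF_z(w)^2\le1$ for every $w$. At most $25\eta k$ indices have $\|u_z-e_z\|>\sqrt\eta$, and at most $1/\eta$ have $|F_z(z^*)|>\sqrt\eta$. All others satisfy $F_z(z)-F_z(z^*)\ge1-2\sqrt\eta$. Sum Lemma EC.2 over these indices. □

## EC.2. The Compounds Near the Cutoff

Let $\mathcal N=\{z:|\Delta_z-\varepsilon|\le1\}$ and $\mathcal F=\mathcal A\setminus(\mathcal N\cup\{z^*\})$.

**Proposition EC.1.** *There is a random variable $\rho\sim tM$, with $N^{-1}\log\rho\to h$ in probability, for which the following hold. Write $\mathcal C(u)=\{z:|\Delta_z-\varepsilon|\le u/\rho\}$.*

*(a) Whp $\Delta_{\min}\ge N^{-2}$. If $\gamma\le1$, then $2\Sigma(\mathcal F)\sim\tilde H(\mathcal F)\sim T_{\rm scr}$.*

*(b) We have $\min_z|\Delta_z-\varepsilon|=\Theta_P(1/\rho)$ and $\sup_{1\le u\le\rho}|\mathcal C(u)|/u^{3/2}=O_P(1)$.*

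*(c) For deterministic $u\ge1$, $\Sigma(\mathcal N\setminus\mathcal C(u))=O_P(\rho^2/u)$, with constants independent of $u$.*

*(d) If $\kappa\to\infty$, $\log\kappa=o(N)$, and $x<x'$ are fixed, then $\#\{z:\rho(\Delta_z-\varepsilon)\in[x\kappa,x'\kappa]\}\sim(x'-x)\kappa$.*

*(e) If $\kappa\to\infty$, $\kappa=o(N)$, and $\eta\in(0,1/16]$ is fixed, then whp $\mathcal C(\kappa)$ satisfies (EC.4) for some $I$ with $|I|\ge|\mathcal C(\kappa)|$.*

*(f) For fixed $R$, whp $\mathcal C(R)$ is shattered.*

### Step 0: Proof of (a)

With probability $1-O(N^{-1/2})$, any two effects at the same site differ by at least $N^{-3/2}$. This bounds $\Delta_{\min}$.

The law of large numbers gives $\mu(z^*)\sim mN$. The expected number of arms with $|\mu(z)|>N^{3/4}$ is at most $2Ke^{-\sqrt N/2}$. Whp all other arms lie in $\mathcal F$ and satisfy $g_z=\tilde g_z\sim(m-\alpha)N$ uniformly. Whp every arm of $\mathcal F$ has $\tilde g_z\ge N^{-2}$. Thus $2\Sigma(\mathcal F)\sim2\tilde\Sigma(\mathcal F)\sim T_{\rm scr}$, and (EC.1) with arbitrarily small $\eta$ finishes the proof.

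### Step 1: Conditioning on most of the randomness

Put $\sigma=N^{-3}$ and write $\theta=\bar\theta+\sigma\zeta$. Here $\bar\theta$ and $\zeta$ are independent Gaussian arrays whose entries have variances $1-\sigma^2$ and $1$. Let $\bar z$ and $\bar\Delta_z$ be the best arm and the gaps under $\bar\theta$. Let $y_z\in\{0,\pm1\}^{N\ell}$ be the indicator vector of $\bar z$ minus that of $z$.

Whp $\sigma\|\zeta\|_1\le\ell N^{-2}$. Together with Step 0, this shows that whp $z^*=\bar z$ and, for all $z$,

$$\Delta_z=D_z:=\bar\Delta_z+\sigma\langle y_z,\zeta\rangle,\qquad|D_z-\bar\Delta_z|\le\ell N^{-2}.$$

In (b)–(f) we may therefore replace $z^*$ by $\bar z$ and $\Delta_z$ by $D_z$, and consider only arms in $W=\{z:|\bar\Delta_z-\varepsilon|\le2\}$.

Let $\nu(z)=e^{-t\bar\Delta_z}/Z$, where $Z$ normalizes $\nu$ to a probability distribution. The sites are independent under $\nu$, so $\bar\Delta$ is a sum of independent site gaps $X_i$. Let $\phi_i$ be their characteristic functions. Let $a_N$ and $b_N$ be the mean and variance of the sum, and let $\varphi$ be the normal density with these parameters. Define

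$$\rho=Ze^{t\varepsilon}\varphi(\varepsilon).$$

Fix $B>0$ and $\eta\in(0,1/16]$. With probability $1-O(B^{-2})-o(1)$, the array $\bar\theta$ has the following properties for a constant $c>0$.

- **(R1)** $N^{-1}\log Z=\psi(t)+o(1)$, $b_N/N=\psi''(t)+o(1)$, $|a_N-\varepsilon|\le B\sqrt N$, and $0\le X_i\le\log N$ for all $i$.
- **(R2)** The set $I=\{i\le N/2:|\mathbb E_\nu s_i|\le\eta\}$ has at least $cN$ elements.
- **(R3)** $\prod_{i>N/2}|\phi_i(u)|\le e^{-cN\min(u^2,1)}$ for all $|u|\le N^5$.

For (R1), the quantities $\log Z$, $a_N$ and $b_N$ are sums of $N$ independent terms of bounded variance. The terms have means $\psi(t)$, $\alpha$ and $\psi''(t)$, up to $O(\sigma^2)$. Chebyshev's inequality and a Gaussian tail bound give the claims.

For (R2), a site qualifies if its two largest effects nearly tie and any others are far below. This has probability bounded away from zero.

For (R3), let $w_i=\bar\theta_{i,1}-\bar\theta_{i,2}$, and let $E_i$ be the event that all effects at site $i$ lie in $[-1,1]$. On $E_i$, every substituent has $\nu$-probability at least $e^{-2t}/\ell$. Expanding $|\phi_i|^2$ therefore gives, for a constant $c'>0$,

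$$\prod_{i>N/2}|\phi_i(u)|\le e^{-c'S(u)},\qquad S(u)=\sum_{i>N/2}\mathbf 1_{E_i}(1-\cos uw_i).$$

For $|u|\le1$, use $1-\cos x\ge x^2/3$ on $[-2,2]$ and the law of large numbers. For $|u|\ge1$, each summand has mean bounded away from zero, because the density of $w_i$ on $E_i$ is bounded below on $[-1,1]$. Apply Hoeffding's inequality on a grid of spacing $1/N$ in $1\le|u|\le N^5$. Since $S$ is $2N$-Lipschitz, (R3) follows.

As $B$ is arbitrary, it suffices to work along any sequence of arrays $\bar\theta$ satisfying (R1)–(R3). From now on only $\zeta$ is random, and constants may depend on $B,\eta,\ell,\alpha$. By (R1), $\varphi(\varepsilon)=\Theta(N^{-1/2})$, so $N^{-1}\log\rho\to h$.

### Step 2: A local limit estimate

Uniformly over intervals $J$ of length $\sigma$,

$$\nu(\bar\Delta\in J)=\int_J\varphi+o(\sigma/\sqrt N),\qquad\nu(\bar\Delta\in J\mid z_i,\ i\le N/2)\le C\sigma/\sqrt N.\tag{EC.5}$$

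To prove this, add to $\bar\Delta$ an independent centered Gaussian of variance $N^{-8}$ and apply Fourier inversion. Frequencies $1\le|u|\le N^5$ contribute a superpolynomially small amount by (R3). So do larger frequencies, because of the added Gaussian.

On $|u|\le1$, Lindeberg's theorem and dominated convergence apply after rescaling by $\sqrt N$, by (R1) and (R3). The smoothed density is thus $\varphi+o(N^{-1/2})$ uniformly. Using only the sites $i>N/2$, the same bounds show that the smoothed conditional density is at most $C/\sqrt N$. The added variable exceeds $N^{-7/2}=o(\sigma)$ in absolute value with probability at most $2e^{-N/2}$. Removing it gives (EC.5).

By the definition of $\rho$,

$$1/\nu(z)=\rho\,e^{t(\bar\Delta_z-\varepsilon)}/\varphi(\varepsilon).\tag{EC.6}$$

Hence, uniformly for bounded $u$,

$$\#\{z:\bar\Delta_z-\varepsilon\in[u,u+\sigma)\}=(1+o(1))\rho\sigma e^{tu}.\tag{EC.7}$$

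For all $u$, this count is at most $C\rho\sigma e^{tu}$. Summing over the intervals below $\pm\ell N^{-2}$ gives $M\sim\rho/t$.

### Step 3: Joint densities

Let $\mathbf z=(z^1,\dots,z^k)\in W^k$ have linearly independent vectors $y_{z^j}$. Then $(D_{z^j}-\varepsilon)_j$ is Gaussian, with covariance $\sigma^2$ times their Gram matrix. The Gram determinant is a positive integer, so the density $p_{\mathbf z}$ is at most $\sigma^{-k}$.

For fixed $k$, call a subset of $W^k$ *negligible* if its $\nu^{\otimes k}$-measure is $N^{-\omega(1)}$. By (EC.6), such a set has $\rho^kN^{-\omega(1)}$ members. Its linearly independent tuples therefore have total density $\rho^kN^{-\omega(1)}$ at every point.

For $k\le2$, distinct elements of $W$ always give linearly independent vectors. Summing over such tuples, we claim that, uniformly for $u\in[-1,1]^k$,

$$\sum_{\mathbf z}p_{\mathbf z}(u)=(1+o(1))\rho^ke^{t\sum_ju_j}.\tag{EC.8}$$

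We also claim that, if $k=2$ and $\Phi(\mathbf z)\in[0,16]$ depends only on the sites $i\le N/2$, then

$$\sum_{\mathbf z}p_{\mathbf z}(u)\Phi(\mathbf z)\le C\rho^2\big(\mathbb E_{\nu\otimes\nu}\Phi+1/N\big).\tag{EC.9}$$

Under $\nu^{\otimes k}$, the expected Gram matrix is

$$Q=\|\mathbb E_\nu y\|^2\,\mathbf 1\mathbf 1^\top+(\operatorname{tr}\operatorname{Cov}_\nu y)\,\mathrm{Id}.$$

Its eigenvalues are $\Theta(N)$ by (R2). By Hoeffding's inequality, outside a negligible set the Gram matrix lies between $(1-N^{-1/4})Q$ and $(1+N^{-1/4})Q$.

For the remaining tuples, $p_{\mathbf z}(u)$ lies, up to factors $1+o(1)$, between the centered Gaussian densities with covariances $(1\pm N^{-1/4})\sigma^2Q$, evaluated at $u-(\bar\Delta_{z^j}-\varepsilon)_j$. These two densities are polynomially bounded. Adding back the negligible tuples, including those with repeated entries, changes their sums by only $\rho^kN^{-\omega(1)}$.

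Now group the tuples into cubes of side $\sigma$ according to $(\bar\Delta_{z^j})_j$, and count each cube by (EC.7). The Gaussian width $\sigma\sqrt N$ is much larger than $\sigma$ and tends to zero. The upper and lower Riemann sums therefore give (EC.8).

For (EC.9), equation (EC.6) and the conditional bound in (EC.5) show that the sum of $\Phi$ over any cube is at most $C\rho^2\sigma^2\,\mathbb E_{\nu\otimes\nu}\Phi$. The same upper Riemann sum proves the claim.

### Step 4: Proof of (b)–(e)

Let $U$ be an interval with endpoints $o(\rho)$. By (EC.8), the number of $z\in W$ with $\rho(D_z-\varepsilon)\in U$ has mean $(1+o(1))|U|$ and second factorial moment $(1+o(1))|U|^2$. Chebyshev's inequality proves (d). The same moments give

$$\mathbb P(\mathcal C(R)=\emptyset)\le\frac1{2R}+o(1),\qquad\mathbb P(\mathcal C(1/R)\ne\emptyset)\le\frac2R+o(1).$$

Also, $\mathbb E|\mathcal C(u)|\le Cu$ for $u\le\rho$. Markov's inequality and a union bound over $u=\min(2^j,\rho)$ complete (b).

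For (c), use $g_z\ge|\Delta_z-\varepsilon|$. By (EC.8), the expectation of the resulting sum is at most $C\rho\int_{u/\rho}^\infty x^{-2}dx=C\rho^2/u$.

For (e), take $I$ from (R2) and set $v_z=e_z-\mathbb E_\nu e$. Then $\|v_z-e_z\|\le\eta$. Independence of the sites gives $\mathbb E_{\nu\otimes\nu}\langle v_z,v_{z'}\rangle^2\le1/|I|$. By (EC.9), the sum in (EC.4) has expectation $O(\kappa^2/N)=o(\kappa)$. Since $|\mathcal C(\kappa)|\sim2\kappa=o(|I|)$, this proves (e).

### Step 5: Proof of (f)

Suppose $\mathcal C(R)$ is not shattered. List its elements, and let $z^1,\dots,z^k$ be the shortest prefix that is not shattered. We show that the vectors $y_{z^1},\dots,y_{z^k}$ are nevertheless linearly independent.

Coordinate $(i,\bar z_i)$ of $y_z$ equals $\mathbf 1\{z_i\ne\bar z_i\}$. The first $k-1$ compounds are shattered, so the sites realizing singletons show that their vectors are independent. Suppose $y_{z^k}=\sum_{j<k}c_jy_{z^j}$. The same sites force $c_j\in\{0,1\}$, and the sites realizing pairs force $c_j+c_{j'}\le1$. Thus $z^k$ equals either $\bar z$ or an earlier compound. Both are impossible, since $\bar z\notin W$ and the compounds are distinct.

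Under $\nu^{\otimes k}$, each site of $I$ realizes any prescribed subset with probability at least $4^{-k}$. The tuples that are not shattered therefore have measure at most $2^k(1-4^{-k})^{cN}$, which is negligible. By Step 3, the expected number of such prefixes of length $k$ is at most $(2R/\rho)^k\rho^kN^{-\omega(1)}=o(1)$. This holds for every fixed $k$, and $|\mathcal C(R)|=O_P(1)$, so (f) follows. □

## EC.3. Proof of Theorem 1

For large $N$ and $\gamma\le1$, we have $\tilde g=g$ on $\mathcal N$. Lemma EC.1 with $r=N^{-2}$, Proposition EC.1(a) and subadditivity give, whp,

$$T_{\rm lin}\le H(\mathcal N)+8dN^4,\qquad T_{\rm free}\le\tilde H(\mathcal A\setminus\{z^*\})\le H(\mathcal N)+(1+o_P(1))T_{\rm scr}.\tag{EC.10}$$

Now let $\gamma=0$. Proposition EC.1(b), (c) and (EC.1) give $H(\mathcal N)=\Theta_P(\rho^2)$. For fixed $R\ge1$ they also give

$$0\le H(\mathcal N)-H(\mathcal C(R))\le8\Sigma(\mathcal N\setminus\mathcal C(R))=O_P(\rho^2/R).$$

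Whp the set $\mathcal C(R)$ is shattered and its margins are exponentially small. Proposition 1 then yields

$$T_{\rm lin}\ge H(\mathcal C(R)),\qquad T_{\rm free}\ge H(\mathcal C(R))+2\Sigma(\mathcal F).$$

Let $N\to\infty$ and then $R\to\infty$. We obtain $T_{\rm lin}\sim H(\mathcal N)=\Theta_P(M^2)$ and $T_{\rm free}\sim T_{\rm lin}+T_{\rm scr}$. Comparing the exponential rates $2h$ and $\log\ell$ gives the two cases. □

## EC.4. Proof of Theorem 2

Here $\gamma$ is exponentially small whp, and $\rho\gamma\sim\kappa$. If $\rho(\Delta_z-\varepsilon)=\kappa u$, then $g_z\sim\gamma\max(u,1-u)$, uniformly in $u$. For fixed $R\ge1$, Proposition EC.1(d) and Riemann approximation give

$$\Sigma(\mathcal C(R\kappa))\sim\frac{\kappa}{\gamma^2}\int_{-R}^R\frac{du}{\max(u,1-u)^2}=\frac\kappa{\gamma^2}\Big(4-\frac1R-\frac1{R+1}\Big).\tag{EC.11}$$

By Proposition EC.1(c), the rest of $\mathcal N$ contributes $O_P(\kappa/(R\gamma^2))$. Every individual term is at most $4/\gamma^2$, and $\kappa\to\infty$. So (EC.1) gives

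$$H(\mathcal C(R\kappa))\sim2\Sigma(\mathcal C(R\kappa)),\qquad H(\mathcal N)\sim2\Sigma(\mathcal N)\sim8\kappa/\gamma^2.$$

Lemma EC.2 gives $T_{\rm free}\ge2\Sigma(\mathcal N)+2\Sigma(\mathcal F)$. Together with (EC.10), this proves the formula for $T_{\rm free}$.

**Part (i).** The upper bound is (EC.10). For the lower bound, apply Proposition EC.1(e) and Lemma EC.3 to $\mathcal C(R\kappa)$, whose size is asymptotic to $2R\kappa$. Whp,

$$T_{\rm lin}\ge2(1-2\sqrt\eta)^2\frac\kappa{\gamma^2}\Big(4-\frac2R-200\eta R-o_P(1)\Big).$$

Let $N\to\infty$, then $\eta\to0$, and then $R\to\infty$.

**Part (ii).** Lemma EC.1 with $r=\gamma/2$ gives $T_{\rm lin}\le32d/\gamma^2$ whp.

For the reverse bound, take any $\kappa'\to\infty$ with $\kappa'=o(d)$. Whp all margins in $\mathcal C(\kappa')$ are at most $2\gamma$. Proposition EC.1(d), (e) and Lemma EC.3 with $\eta=1/100$ give $T_{\rm lin}\ge\kappa'/(4\gamma^2)$ whp.

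If $d/(\gamma^2T_{\rm lin})$ were not bounded in probability, then along a subsequence it would exceed some $L_N\to\infty$, with $L_N\le d$, with probability bounded away from zero. Choosing $\kappa'=d/\sqrt{L_N}$ gives a contradiction. Thus $T_{\rm lin}=\Theta_P(d/\gamma^2)$.

Next, Lemma EC.1 with $r=R\kappa/\rho$ and (EC.11) give

$$T_{\rm lin}\le(1+o_P(1))\frac\kappa{\gamma^2}\Big(8-\frac2R-\frac2{R+1}+\frac{8d}{R^2\kappa}\Big).$$

Take $R=\max(1,4/c_0)$. The last term is then at most $2/R$, so $c_1=1/(R+1)$ works.

Finally, $T_{\rm scr}=o_P(\kappa/\gamma^2)$ when $\alpha>\alpha_c$. The statements about the ratio follow by passing to subsequences on which $\kappa/d$ either tends to zero or stays bounded away from zero. □

## EC.5. Proof of Theorem 3

### Step 0: Correctness

Fix any mean vector $\lambda$ and condition on a completed pilot. If $|\lambda(\hat z)-\lambda(z)-\hat\Delta_z|<\hat g_z$ for all $z\ne\hat z$, then $\hat z$ is best and the proposed answer is correct.

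Otherwise, fix an arm $z$ that violates this inequality. Acceptance requires $Y_z$ to deviate from its mean by at least $(1-2\eta)\hat g_z$ in a prescribed direction. Its variance is at most $(1-2\eta)^2\hat g_z^2/(2\log(2/\delta))$, so this has probability at most $\delta/2$. The fallback adds at most $\delta/2$ to the error probability and ensures termination.

### Step 1: The clean event

An average of at least $q_r$ samples errs by more than $\eta2^{-r}$ with probability at most $\eta/(2r^2|\mathcal A_r|)$. So with probability at least $1-2\eta$, every pilot mean in round $r$ is accurate to $\eta2^{-r}$, and every verification mean is accurate to $\eta2^{-r(z)}$.

On this event $z^*$ is never removed. A removed arm satisfies $|\hat\Delta_z-\Delta_z|\le\eta\hat g_z$ and $|Y_z-\Delta_z|\le\eta\hat g_z$. Hence verification accepts, and $\tilde g_z\le(1+\eta)\hat g_z$. If $P$ is the cost of the pilot, then

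$$\tau_\delta\le(1+\eta)\Big[2P+K+\frac{(1+\eta)^2}{(1-2\eta)^2}\,\tilde H(\mathcal A\setminus\{z^*\})\log\frac2\delta\Big].\tag{EC.12}$$

For $\alpha>\alpha_c$, Section EC.3 shows that $\tilde H(\mathcal A\setminus\{z^*\})\sim T_{\rm lin}=\Theta_P(\rho^2)$.

### Step 2: The cost of the pilot

On the clean event, every $z\in\mathcal A_r\setminus\{z^*\}$ with $r\ge2$ has $\tilde g_z<2^{3-r}$. The rounds with $2^{3-r}>N^{-2}$ cost at most $KN^{O(1)}$ in total. This is $o_P(\rho^2)$ because $2h>\log\ell$.

In later rounds, $\mathcal A_r\subseteq\{z^*\}\cup\mathcal C(8\rho2^{-r})$ whp. Put $x_r=1+8\rho2^{-r}$. By Proposition EC.1(b), $|\mathcal A_r|\le O_P(1)\,x_r^{3/2}$ simultaneously in these rounds, and the last round $r_{\max}$ satisfies $2^{r_{\max}}=O_P(\rho)$. In particular, $r_{\max}=O_P(N)$. Therefore

$$P\le o_P(\rho^2)+O_P(1)\sum_{r\le r_{\max}}4^rx_r^{3/2}\log(Nx_r)=O_P(\rho^2\log N).$$

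None of these estimates depends on $\delta$. Substitute them into (EC.12), choose $\eta$ small in terms of $\beta$, and then choose $C$ and $N_0$ large. □
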